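# Sharp bounds on the efficiency and stability of redescending M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shevlyakov, Morgenthaler and Shurygin recommend the *radical* M-estimator of location, whose efficiency and stability lie between 0.79 and 0.92 in their examples. We determine what can be guaranteed beyond these examples, with the score function always matched to the model density. Over symmetric densities with finite Fisher information and $\log f(\sqrt t)$ convex, a class containing the normal scale mixtures of finite information, the minimum efficiency and stability of the radical estimator are 0.823 to three decimals. No choice of M-estimators can guarantee 0.837 for both. The minimum is attained at an explicit density with normal tails and a cusp. More generally, we find the sharp guarantees when $\log f(t^{1/q})$ is convex, for every $q>1$. As $q\to\infty$, they are asymptotic to $(16\pi^2/3q)^{1/3}$ for the radical estimator and to $\frac94(\pi^2/q)^{1/3}$ for the best M-estimator. No positive guarantee exists for log-concave densities, or for normal scale mixtures in dimension two or higher.

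AMS Subject Classification: 62G35

Keywords: M-estimators; variance sensitivity; radical estimator; density power divergence; least favorable density

## 1 Introduction

Suppose that $x_1,\dots,x_n$ are independent with density $f(x-\theta)$, where $f$ is symmetric, absolutely continuous and has finite Fisher information. An M-estimator of $\theta$ solves $\sum\psi(x_i-\widehat\theta)=0$ for an odd score function $\psi$. Write

$$B=-\int\psi f'\,dx,\qquad I=\int f'^2/f\,dx,\qquad J=\int f'^2\,dx .$$

Under the usual regularity conditions, the asymptotic variance is $\int\psi^2f\,dx/B^2\ge 1/I$. Shurygin (1994) measures its reaction to changes in $f$ by the *variance sensitivity* $\int\psi^2dx/B^2\ge1/J$. Comparing each quantity with its minimum gives the efficiency and the stability,

$$\mathrm{Eff}(\psi,f)=\frac{B^2}{I\int\psi^2f\,dx},\qquad \mathrm{Stb}(\psi,f)=\frac{B^2}{J\int\psi^2\,dx}. \tag{1}$$

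The first is maximized by $\psi_f=-f'/f$ and the second by $-f'$. Both scores belong to the family $\psi_\gamma=f^\gamma\psi_f$, which goes back to Meshalkin (1971) and gives the minimum density power divergence estimators of location (Basu *et al.*, 1998). The radical estimator has $\gamma=1/2$, and its efficiency equals its stability.

Shevlyakov, Morgenthaler and Shurygin (2008) report this common value as 0.84, 0.89, 0.92 and 0.92 at the normal, Laplace, Cauchy and slash densities. They find values between 0.84 and 0.89 at Huber's least favorable densities, and at least $64/81$ at all densities proportional to $e^{-|x|^q}$, $q\ge1$. Two questions arise. Do these numbers reflect a bound valid over a nonparametric class? And how much could another score function add to such a bound?

**Definition.** For $q>1$, the class $\mathcal F_q$ consists of the positive symmetric densities with finite Fisher information for which $\log f(t^{1/q})$ is convex in $t\ge0$. We put

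$$C(f)=\sup_\psi\min\{\mathrm{Eff}(\psi,f),\mathrm{Stb}(\psi,f)\},$$

$$c(q)=\inf_{f\in\mathcal F_q}C(f),\qquad e_\gamma(q)=\inf_{f\in\mathcal F_q}\mathrm{Eff}(\psi_\gamma,f).$$

The score is allowed to depend on $f$, as in the examples just quoted. The classes increase with $q$, and $\mathcal F_q$ contains the density proportional to $e^{-|x|^q}$. The shape condition for $q=2$ is a standard notion of super-Gaussianity (Palmer *et al.*, 2006). It holds for Huber's densities and, because Laplace transforms are log-convex, for all normal scale mixtures. In particular, it holds for the four named densities.

Earlier work concerns a given model or other criteria. The optimal compromises between the two ratios (1) at a fixed density are due to Shurygin (1994) and are studied further by Lisitsin and Gavrilov (2015). Roy *et al.* (2026) trade variance against the breakdown point within a family of divergence estimators. Jaffe *et al.* (2026) trade it against sensitivity to displacement of the observations. Our bounds are closer in spirit to the constant 0.864 of Hodges and Lehmann (1956). We know of no previous positive lower bound for $c(q)$ or $e_\gamma(q)$.

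The paper is organized as follows. Section 2 rewrites (1) in terms of the levels of $f$. Section 3 begins with classes that admit no guarantee. It then determines $e_\gamma(q)$ and $c(q)$ together with least favorable densities, and evaluates the results for $q=2$ and for $q\to\infty$. Section 4 contains some remarks.

## 2 Efficiency and Stability at a Given Density

### 2.1 The best compromise

Let $f$ be strictly decreasing on $[0,\infty)$, let $X$ have density $f'^2/(If)$, and put

$$Y=f(X)/f(0),\qquad m=\mathrm E Y,\qquad w(\lambda)=\mathrm E\frac{Y}{Y+\lambda}.$$

For a weighted score $\psi=\omega(f/f(0))\,\psi_f$, substitution in (1) gives

$$\mathrm{Eff}=\frac{(\mathrm E\,\omega(Y))^2}{\mathrm E\,\omega(Y)^2},\qquad \mathrm{Stb}=\frac{(\mathrm E\,\omega(Y))^2}{m\,\mathrm E[\omega(Y)^2/Y]}. \tag{2}$$

The next lemma is a convenient form of Shurygin's conditional optimality.

**Lemma 1.** *We have*

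$$C(f)=\min_{\lambda>0}\,(1+\lambda/m)\,w(\lambda)\le \mathrm{Eff}(\psi_{1/2},f)^{1/2}. \tag{3}$$

PROOF. Since $J=If(0)m$, the Cauchy–Schwarz inequality with weight $f+\lambda f(0)$ gives

$$1\le w(\lambda)\Big(\frac1{\mathrm{Eff}}+\frac{\lambda}{m\,\mathrm{Stb}}\Big), \tag{4}$$

with equality for $\omega(y)=y/(y+\lambda)$. Hence $C(f)\le(1+\lambda/m)w(\lambda)$ for every $\lambda$.

By (2), this weight has $\mathrm{Eff}=\mathrm{Stb}$ exactly when $\mathrm E[Y(Y-m)/(Y+\lambda)^2]=0$. As $\lambda\to0$, the expectation tends to $1-m\,\mathrm E(1/Y)<0$. After multiplication by $\lambda^2$, it tends to $\operatorname{Var}Y>0$ as $\lambda\to\infty$. It therefore has a zero, which proves the equality in (3). For the inequality, take $\lambda=m$ and use $2Y/(Y+m)\le\sqrt{Y/m}$. ∎

### 2.2 The profile of a density

Define $x(u)\ge0$ by $f(x(u))=f(0)e^{-u}$. We call $h(u)=\psi_f(x(u))$ the *profile* of $f$, using right derivatives where necessary. For the densities considered below, $x(u)=\int_0^u dt/h(t)$. A change of variables shows that $-\log Y$ has density proportional to $h(u)e^{-u}$.

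**Lemma 2.** *The convexity condition defining $\mathcal F_q$ is equivalent to the inequality between measures*

$$dh\le (q-1)\,du/x(u)\qquad\text{on }(0,\infty). \tag{5}$$

*It implies*

$$h(u)\le q\,u\int_1^3h(t)\,dt\qquad\text{for }u\ge3. \tag{6}$$

PROOF. Convexity means that $\psi_f(x)/x^{q-1}$ is nonincreasing, and integrability of $f$ forces this ratio to be positive. Since $x'=1/h$,

$$d(hx^{1-q})=x^{1-q}\{dh-(q-1)\,du/x\},$$

which gives (5). For $2\le t\le3\le u$, it follows that $h(u)\le h(t)+(q-1)u/x(2)$. Jensen's inequality gives $1/x(2)\le\int_1^2h$. Averaging over $t$ proves (6). ∎

## 3 Guaranteed Efficiency and Stability

### 3.1 Preliminaries

By (3), if the radical estimator has small efficiency, then no M-estimator is both efficient and stable. This happens within familiar classes.

**Example 1.** Let $h=1$ on $(0,v)$ and $h=1+e^{3v/2}$ on $[v,\infty)$. The density is log-concave, and $\int he^{-ju}du=(1+e^{(3/2-j)v})/j$. Thus

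$$C(f)^2\le\mathrm{Eff}(\psi_{1/2},f)=\frac{8}{9\cosh^2(v/4)}\longrightarrow0\qquad(v\to\infty).$$

**Example 2.** For a spherical density on $\mathbb R^k$, measure variance and sensitivity by traces. This amounts to using the influence function for $\psi$ in (1), with gradients and Euclidean products. The same Cauchy–Schwarz argument gives

$$C(f)^2\le L^2/(IJ),\qquad L=\int|\nabla f|^2f^{-1/2}dx .$$

The ratio does not depend on the normalization of $f$. Let $\varepsilon\to0$.

For $k\ge3$, take $f=e^{-|x|^2}+\varepsilon e^{-|x|^2/R^2}$ with $R^{k-2}=\varepsilon^{-3/2}$. The two gradients point in the same direction. Hence $J\gtrsim1$, and the shell $R<|x|<2R$ gives $I\gtrsim\varepsilon R^{k-2}=\varepsilon^{-1/2}$. Also, $L$ is at most twice the sum of its values for the two components, so $L\lesssim1+\varepsilon^{3/2}R^{k-2}=2$.

For $k=2$, take $f=(1+|x|^2)^{-\varepsilon}e^{-|x|^2/R^2}$ with $R^{-3\varepsilon}=\varepsilon$. As a function of $|x|^2$, this is the Laplace transform of a shifted gamma law, so it is a normal scale mixture. Here

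$$|\nabla f|/f=2\varepsilon|x|/(1+|x|^2)+2|x|/R^2 .$$

The first term on $1<|x|<R$ gives $J\gtrsim\varepsilon$. The second on $R<|x|<2R$ gives $I\gtrsim R^{-2\varepsilon}=\varepsilon^{2/3}$. Bounding the two terms separately gives $L\lesssim\varepsilon+R^{-3\varepsilon}=2\varepsilon$.

Thus the infimum of $C(f)$ over normal scale mixtures is zero in every dimension $k\ge2$.

**Example 3.** On the line, the normal density is not least favorable, even among its scale mixtures. Take $f\propto e^{-x^2}+\varepsilon e^{-a^2x^2/\varepsilon^4}$ with $a>0$. As $\varepsilon\to0$, the narrow component adds the same amount, proportional to $a$, to each integral $\int f'^2f^{j-2}dx$, $j=1,3/2,2$. The radical efficiency therefore tends to

$$\frac{(b+(3/2)^{-3/2})^2}{(b+1)(b+2^{-3/2})},$$

where $b>0$ is arbitrary. At $b=0.1$ this is $0.8321\ldots$, below the normal value $0.8380\ldots$.

From now on the dimension is one.

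### 3.2 A variational problem

Fix $q>1$ and write $p=1-1/q$ and $g=e^{-\gamma u}$. For $0<r<1$, consider the kernel

$$K(u)=G(u)(1-g)(g-r)$$

in two cases:

- (I) $G=e^{-u}$, with $\gamma>0$;
- (II) $G=e^{-u}/(e^{-u}+\lambda)$, with $\lambda>0$ and $\gamma=1$.

Put $Q(h)=\int_0^\infty Kh\,du$ and

$$\rho(f)=\frac{\int G(1-g)\,g\,h\,du}{\int G(1-g)\,h\,du},\qquad r^*=\inf_{f\in\mathcal F_q}\rho(f). \tag{7}$$

Then $Q\ge0$ on $\mathcal F_q$ if and only if $r\le r^*$. Splitting the denominator at $u=3$ and using (6) shows that $0<r^*<1$.

The kernel is positive on $(0,u_1)$ and negative on $(u_1,\infty)$, where $u_1=\gamma^{-1}\log(1/r)$. Differentiating the logarithms of its three factors shows that $\log|K|$ is strictly concave on each of these intervals. Also, $K(u)\asymp u$ near zero, and $K$ and $K'$ are $O(e^{-u})$.

For $0<v<u_1$, define

$$S(v)=\int_0^v\sqrt K\,du,\qquad d=\frac{S(v)}{q\sqrt{K(v)}},\qquad z=1+\frac{u-v}{d}.$$

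Our candidates for the least favorable profile are

$$h_v(u)=\begin{cases}\sqrt{K(v)/K(u)},&0<u\le v,\\ z^{p},&u\ge v.\end{cases} \tag{8}$$

The corresponding abscissa $x_v(u)$ equals $S(u)/\sqrt{K(v)}$ for $u\le v$ and $qd\,z^{1/q}$ for $u\ge v$. The resulting density $f_v$ has finite Fisher information and tails proportional to $\exp(-\text{const}\,|x|^q)$. At the origin it has a cusp, with $f_v(0)-f_v(x)\asymp|x|^{2/3}$. Finally, let

$$P=qdK(v)-(q-1)\int_v^\infty Kz^{-1/q}du,\qquad N=\int_v^\infty K\,(z+q-1)\,z^{-1/q}du. \tag{9}$$

Both are continuous in $(r,v)$, and direct integration gives $Q(h_v)=P+N$.

**Theorem 1.** *In cases (I) and (II), the function $\chi=K'/K+2(q-1)\sqrt K/S$ has a single zero $\bar v$ in $(0,u_1)$, and the following statements hold.*

1. *If $v\le\bar v$, then $f_v\in\mathcal F_q$. If in addition $P+N<0$, then $r>r^*$.*
2. *If $P\ge0$ and $N\ge0$ for some $v\in(0,u_1)$, then $r\le r^*$.*
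3. *The system $P=N=0$ has a solution with $0<r<1$ and $0<v<u_1$. Every such solution has $r=r^*$ and $f_v\in\mathcal F_q$, and satisfies*

$$\int_0^\infty Kh_v\,du=\int_0^\infty K'h_v\,du=0. \tag{10}$$

PROOF. *Part 1.* The function $S$ is log-concave, being the primitive of a log-concave function. Hence $\chi$ decreases strictly from $+\infty$ to $-\infty$. The profile $h_v$ is continuous and satisfies (5) with equality for $u>v$. For $u<v$ we have $h_v'x_v=-K'S/(2K^{3/2})$, so (5) reads $\chi(u)\ge0$. This proves Part 1.

*Part 2.* Let $h$ be the profile of any member of $\mathcal F_q$. We turn the nonlinear constraint (5) into the concavity of a linear transform of $h$. Put

$$H(u)=\int_0^u h/h_v^2\,dt,\qquad \Phi(u)=z^pH(u)\quad(u\ge v).$$

By Cauchy–Schwarz, $x_v^2\le xH$. Thus (5) gives $dh\le(q-1)Hx_v^{-2}du$. Now

$$\Phi'=(p/d)z^{p-1}H+z^{-p}h\ge0 .$$

Since $p(1-p)=(q-1)/q^2$ and $x_v=qd\,z^{1/q}$, a second differentiation gives

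$$d\Phi'=z^{-p}\{dh-(q-1)Hx_v^{-2}du\}\le0 .$$

So $\Phi$ is nondecreasing and concave. In particular, it grows at most linearly.

The function $\Lambda=Kh_v^2$ is constant on $(0,v]$ and equals $Kz^{2p}$ afterwards. Put $T(u)=-\int_u^\infty\Lambda'z^{-p}\,dt$ for $u\ge v$. Two integrations by parts, in which the boundary terms at infinity vanish, give

$$Q(h)=\int_0^\infty\Lambda H'\,du=-\int_v^\infty\Lambda'H\,du=\Phi(v)T(v)+\int_v^\infty\Phi'T\,du. \tag{11}$$

Integration by parts also shows that

$$T(v)=\frac{P}{qd},\qquad\int_v^\infty T\,du=\frac Nq. \tag{12}$$

The function $\log|\Lambda|$ is strictly concave on $(v,u_1)$ and on $(u_1,\infty)$, and $\Lambda$ vanishes at $u_1$ and at infinity. Hence $T'=\Lambda'z^{-p}$ has successive signs $+,-,+$. Because $\Lambda'(v+)/\Lambda(v)=\chi(v)$, the first of the three intervals is empty exactly when $v\ge\bar v$. Since $T(\infty)=0$, the function $T$ is negative on the last interval.

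If $P\ge0$, there is consequently a point $t_0\ge v$ such that $T\ge0$ before $t_0$ and $T\le0$ after it. As $\Phi'$ is nonincreasing, (11) and (12) yield

$$Q(h)\ge\Phi(v)\frac P{qd}+\Phi'(t_0)\frac Nq .$$

This proves Part 2. The same sign pattern shows that

$$v\ge\bar v\ \text{ and }\ P\le0\quad\Longrightarrow\quad N<0, \tag{13}$$

because in that case $T<0$ throughout $(v,\infty)$.

*Part 3.* Take $r=r^*$. Then $P+N\ge0$ for all $v\le\bar v$, so (13) gives $P>0$ at $\bar v$.

The density proportional to $e^{-|x|^q}$ has profile $qu^p$, and so $\int Ku^p\,du\ge0$. The signs of $K$ then imply

$$\int_0^\infty Ku^{p-1}du>u_1^{-1}\int_0^\infty Ku^p\,du\ge0 .$$

As $v\to0$, we have $d\asymp v$ and $K(v)\asymp v$. By dominated convergence, $d^{-1/q}P\to-(q-1)\int Ku^{p-1}du<0$. Choose $v_0<\bar v$ at which $P<0$.

Thus $P$ has zeros in $[v_0,\bar v]$, and $N\ge0$ at each of them. Suppose that $N>0$ at all of them. Keep the interval fixed and increase $r$ slightly. Then $P$ still changes sign and, by compactness, $N$ remains positive at its zeros. Part 2 now contradicts $r>r^*$. Hence a solution exists.

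For any solution, (13) gives $v<\bar v$. So $f_v\in\mathcal F_q$ and $Q(h_v)=0$, whence $r\ge r^*$. Part 2 gives $r\le r^*$. Finally,

$$\int_0^\infty K'h_v\,du=2K(v)-K(v)-\frac pd\int_v^\infty Kz^{p-1}du=\frac P{qd}=0.\qquad∎$$

### 3.3 The radical estimator and other power weights

**Theorem 2.** *Let $q>1$ and $\gamma>0$, and let $(r,v)$ solve $P=N=0$ in case (I). Then*

$$e_\gamma(q)=\frac{4r}{(1+r)^2},$$

*and the infimum is attained at $f_v$.*

PROOF. Write $W=Y^\gamma$. By Theorem 1, $\mathrm E[(1-W)(W-r)]\ge0$ for every $f\in\mathcal F_q$. As in the usual proof of Kantorovich's inequality,

$$(1+r)\,\mathrm EW\ge r+\mathrm EW^2\ge2\sqrt{r\,\mathrm EW^2}. \tag{14}$$

By (2), this is the lower bound.

At $f_v$, the first identity in (10) makes the first inequality in (14) an equality. Since $K'=-K-\gamma e^{-u}g(1+r-2g)$, the second identity gives $(1+r)\mathrm EW=2\,\mathrm EW^2$. Hence $\mathrm EW^2=r$, and the second inequality is also an equality. ∎

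### 3.4 Arbitrary M-estimators

Write $s(\lambda)$ for the number $r^*$ in case (II), which Theorem 1 determines through the equations $P=N=0$. Put

$$D(\lambda,s)=(1+\lambda)(\lambda+s),\qquad F(\lambda,s)=\frac{(\lambda+\sqrt s)^2}{D(\lambda,s)}=1-\frac{\lambda(1-\sqrt s)^2}{D(\lambda,s)}.$$

The last expression shows that $F$ increases with $s\in(0,1)$.

**Theorem 3.** *For every $q>1$,*

$$c(q)=\min_{\lambda>0}F(\lambda,s(\lambda)).$$

*If $\lambda_0$ is a minimizer and $(r,v)$ solves $P=N=0$ in case (II) with $\lambda=\lambda_0$, then $C(f_v)=c(q)$. At this density, no M-estimator has both efficiency and stability greater than $c(q)$.*

PROOF. We first show that the minimum exists. For fixed $f$, denote the ratio in (7) by $\rho(\lambda)$. Both integrals in it decrease with $\lambda$, and both increase after multiplication by $\lambda$. Hence $\rho(\lambda)/\lambda$ is nonincreasing and $\lambda\rho(\lambda)$ is nondecreasing. These properties pass to $s$, which is therefore continuous.

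For $\lambda\le1$, the numerator in (7) is at least a constant times $\int_1^3h$. The part of the denominator over $(0,3)$ is at most $e^3$ times the numerator. On $(3,\infty)$ we use (6) and $G\le e^{-u/2}/\sqrt\lambda$. Together these give $s(\lambda)\ge\text{const}\sqrt\lambda$. Consequently $F(\lambda,s(\lambda))$ tends to 1 as $\lambda\to0$, as it also does when $\lambda\to\infty$. Since it is everywhere less than 1, it has a minimum.

Next we prove the lower bound. We have the identity

$$\frac y{y+\lambda}-\frac{s+\lambda y}{D(\lambda,s)}=\frac{\lambda(1-y)(y-s)}{(y+\lambda)D(\lambda,s)}. \tag{15}$$

Taking expectations with $s=\rho(\lambda)$ gives $w(\lambda)=(\rho+\lambda m)/D(\lambda,\rho)$. For every $\mu>0$, the inequality $\mu+\rho/\mu\ge2\sqrt\rho$ gives

$$\Gamma_\mu(\lambda):=\Big(1+\frac\lambda\mu\Big)\frac{\rho+\lambda\mu}{D(\lambda,\rho)}\ge F(\lambda,\rho)\ge F(\lambda,s(\lambda)). \tag{16}$$

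With $\mu=m$, Lemma 1 yields $C(f)\ge\min_\lambda F(\lambda,s(\lambda))$.

For sharpness, fix $f=f_v$ as in the statement and put $\mu=\sqrt{s(\lambda_0)}$. Equality holds throughout (16) at $\lambda_0$, so the smooth function $\Gamma_\mu$ has a minimum there. It remains to show that $m=\mu$.

With $b(\lambda)=\lambda/D(\lambda,\rho(\lambda))$, we can write

$$\Gamma_\mu=(1+\lambda/\mu)\{w+b(\mu-m)\}.$$

At $\lambda_0$, the expression in braces equals $\mu(\mu+\lambda)b/\lambda$. By (15), the kernel is a constant multiple of $y\{y/(y+\lambda)-s/D-by\}$ with $y=e^{-u}$. The two identities (10) therefore give $\lambda\,\mathrm E[Y/(Y+\lambda)^2]=bm$, that is, $w'=-bm/\lambda$ at $\lambda_0$. Hence

$$0=\Gamma_\mu'(\lambda_0)=(1+\lambda_0/\mu)(\mu-m)\,\frac{(\lambda b)'(\lambda_0)}{\lambda_0}.$$

The function $\lambda b=\frac\lambda{1+\lambda}\cdot\frac1{1+\rho/\lambda}$ has a positive derivative, because $\rho/\lambda$ is nonincreasing. Thus $m=\mu$, and Lemma 1 gives $C(f_v)\le\Gamma_\mu(\lambda_0)=F(\lambda_0,s(\lambda_0))$. ∎

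The infima in Theorems 2 and 3 do not change if $f$ is required to be continuously differentiable. To see this, replace $\log f_v(t^{1/q})$ on $[0,\delta]$ by its tangent at $\delta$ and renormalize. This removes the cusp, preserves convexity and decreases $|\psi_f|$. All the integrals involved converge as $\delta\to0$.

### 3.5 Super-Gaussian densities

For $q=2$ and $\gamma=1/2$, the density $f_v$ has normal tails. Its central part has the parametric form

$$\sqrt{\frac{f_v(x)}{f_v(0)}}=\frac{1+r}2+\frac{1-r}2\cos\phi,\qquad |x|\propto\phi-\sin\phi\cos\phi,\qquad0\le\phi\le\vartheta,$$

where $\cos\vartheta=(2e^{-v/2}-1-r)/(1-r)$.

**Corollary.** *The sharp guarantees over $\mathcal F_2$ satisfy*

$$0.8228<e_{1/2}(2)<0.8231,\qquad e_{1/2}(2)\le c(2)<0.837 .$$

PROOF. Here $K=\sum a_je^{-ju}$ with $(a_1,a_{3/2},a_2)=(-r,\,1+r,\,-1)$. Put

$$d=\frac{(1-r)(\vartheta-\sin\vartheta\cos\vartheta)}{4e^{-v/2}\sin\vartheta},\qquad\beta_j=\sqrt{\pi d/j}\;e^{jd}\operatorname{erfc}\sqrt{jd}.$$

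Then (9) becomes

$$P=\sum a_je^{-jv}(2d-\beta_j),\qquad N=\sum a_je^{-jv}\Big(\beta_j+\frac1j+\frac{\beta_j}{2jd}\Big).$$

Evaluation at $v=0.405$ gives:

| $r$ | $d$ | $P$ | $N$ |
|---|---|---|---|
| 0.4076 | 0.162300 | 0.000014 | 0.000100 |
| 0.4078 | 0.162305 | 0.000031 | −0.000100 |

In both rows $K'(v)>0$, so $v<\bar v$. Parts 1 and 2 of Theorem 1 give $0.4076\le r^*<0.4078$, and Theorem 2 gives the first claim.

The inequality $e_{1/2}(2)\le c(2)$ holds because the radical estimator has equal efficiency and stability. For the density in the first row, one-dimensional quadrature with the profile (8) gives $m=0.4078$ and $w(1/4)=0.5185$ to four decimals. By (3), this density has $C(f)<0.837$. ∎

| | Normal density | Minimum over $\mathcal F_2$ |
|---|---|---|
| Efficiency of the most stable score $-f'$ | 0.65 | 0.62 |
| Efficiency and stability of the radical score | 0.838 | 0.823 |
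| Best common value $C(f)$ | 0.850 | 0.836 |

Table 1: *Approximate numerical values from Lemma 1 and Theorems 2 and 3. The least favorable density for the radical estimator has $r\approx0.4077$ and $v\approx0.4046$. Up to scale and normalization, it equals $e^{-x^2}$ for $|x|\ge0.403$ and rises to about 1.274 at the origin.*

### 3.6 Light tails

At the density proportional to $e^{-|x|^q}$, the radical efficiency stays above $64/81$ as $q$ grows. The guarantee over $\mathcal F_q$ behaves differently.

**Theorem 4.** *As $q\to\infty$,*

$$e_1(q)\sim\frac8{3\sqrt q},\qquad e_{1/2}(q)\sim\Big(\frac{16\pi^2}{3q}\Big)^{1/3},\qquad c(q)\sim\frac94\Big(\frac{\pi^2}q\Big)^{1/3}.$$

PROOF. In case (I), put $\varepsilon=r^{1+1/\gamma}$. In case (II), put $\lambda=\ell q^{-1/3}$ with $\ell>0$ fixed, and $\varepsilon=r^2/\lambda$. Choose $r$ so that $q\varepsilon$ equals a constant $a>0$. Then $r\to0$, and in case (II) also $r/\lambda\to0$.

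Define $v$ by $e^{-\gamma v}=\tau r$. Uniformly for $\tau$ in compact subsets of $(1,\infty)$,

$$K(v+t)/\varepsilon\to\tau^{1/\gamma}e^{-t}(\tau e^{-\gamma t}-1)\qquad(t\ge0),$$

and the left side is $O(e^{-t})$. Since $0\le K\le e^{-u}$ on $(0,v)$, dominated convergence gives $S(v)\to\sigma$, where

$$\sigma=\int_0^\infty\sqrt{e^{-u}g(1-g)}\,du\ \text{ in (I)},\qquad\sigma=\int_0^\infty\sqrt{g(1-g)}\,du=\frac\pi2\ \text{ in (II)}.$$

It follows that $d\asymp q^{-1/2}$. Moreover, $z^{-1/q}\le1$ and $z^{-1/q}\to1$ for fixed $t=u-v$. From (9) we obtain

$$\frac P{q\varepsilon}\to\tau^{1/\gamma}\Big(1-\frac\tau{1+\gamma}\Big),\qquad\frac d\varepsilon\,(P+N)\to\frac{\sigma^2}a+\tau^{1/\gamma}\Big(\frac\tau{(1+\gamma)^2}-1\Big).$$

Thus $P$ has a zero with $\tau\to1+\gamma$. At this zero, $Nd/\varepsilon\to\sigma^2/a-\gamma(1+\gamma)^{1/\gamma-1}$. Also $v<\bar v$ for large $q$, because $\chi(v)=K'(v)/K(v)+2p/d$ and the first term is bounded.

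Apply Part 2 of Theorem 1 when this limit is positive and Part 1 when it is negative. We conclude that, at $r=r^*$,

$$q\varepsilon\to\frac{\sigma^2}{\gamma(1+\gamma)^{1/\gamma-1}}. \tag{17}$$

In case (I), $\sigma=2/3$ for $\gamma=1$ and $\sigma=\pi/4$ for $\gamma=1/2$. These give $qr^2\to4/9$ and $qr^3\to\pi^2/12$, respectively. Theorem 2 proves the first two claims.

In case (II), put $\xi=s(\lambda)/\lambda$. Then (17) gives $q^{1/3}\xi\to\pi/(2\sqrt\ell)$. The convergence is locally uniform in $\ell$, because $\xi$ is monotone. Therefore

$$q^{1/3}F=q^{1/3}\frac{(\sqrt\lambda+\sqrt\xi)^2}{(1+\lambda)(1+\xi)}\to\Big(\ell^{1/2}+\sqrt{\pi/2}\;\ell^{-1/4}\Big)^2,$$

and the minimum of the limit is $\frac94\pi^{2/3}$.

It remains to exclude extreme values of $\ell$. The function $F$ exceeds both $\lambda/\{(1+\lambda)(1+\xi)\}$, which increases with $\lambda$, and $\xi/\{(1+\lambda)(1+\xi)\}$, which decreases. Hence $q^{1/3}F\ge\ell_2-o(1)$ uniformly for $\ell\ge\ell_2$, and $q^{1/3}F\ge\pi/(2\sqrt{\ell_1})-o(1)$ uniformly for $\ell\le\ell_1$. Take $\ell_1$ small and $\ell_2$ large, and apply Theorem 3. ∎

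## 4 Concluding Remarks

Over $\mathcal F_2$, the recommendation of the radical estimator can hardly be improved. Its worst case is about 0.015 below its value at the normal density, and optimizing the score separately for each density raises the guarantee by less than 0.015. As $q\to\infty$, both guarantees vanish at the rate $q^{-1/3}$, and their ratio tends to $0.776\ldots$. For log-concave models and multivariate normal scale mixtures, Examples 1 and 2 show that no M-estimator can carry such a recommendation uniformly.

The lower bounds also apply when a uniform background is added to the model. Consider the ratio $B^2/\int\psi^2(f+\lambda f(0))\,dx$, divided by its maximum over $\psi$. This is the reciprocal of the right side of (4). Jensen's inequality gives $w(\lambda)\le m/(m+\lambda)$, so the ratio is at least $\min\{\mathrm{Eff},\mathrm{Stb}\}$. On $\mathcal F_2$, the radical score therefore keeps more than 82% of the optimum at every background level simultaneously.

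We have not determined the sharp radical constant for the smaller class of normal scale mixtures on the line. The Corollary and Example 3 place it between 0.8228 and 0.8322.
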